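\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\V{\mathbb{V}}
\def\1{\mathbf{1}}
\def\hh{\mathbf{h}}
\def\Uc{\mathcal{U}}
\def\Rc{\mathcal{R}}
\def\Mc{\mathcal{M}}
\def\Nc{\mathcal{N}}
\def\eps{\varepsilon}
\def\law{\stackrel{law}{\longrightarrow}}

\title{Sharp bandwidth conditions and critical dimension\\
for the double kernel estimator of sensitivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double kernel estimator computes a Greek by inserting a kernel estimate of
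the score in the likelihood ratio formula. For a parameter in $\R^d$, a state
in $\R^n$ and a continuous payoff, Elie proved that it is asymptotically normal
when $Nh^{d+n+n\vee2}/(\ln N)^4\to\infty$. We obtain the same limit for square
integrable payoffs as soon as $Nh^{d+n}\to\infty$, a condition without which
the estimator is asymptotically biased. We also find the exact condition for
centering at the true Greek. For kernels of orders $p$ and $q$, a jackknifed
version is asymptotically normal, with mean square error of order
$N^{-p/(p+1)}$, in every dimension $n<n^*=2q(p+1)/p$. The earlier range was
$n<(p\wedge q)+1$. When the payoff is random given the state, this version can
improve by an unbounded factor on every method based on independent draws of
the payoff alone. A lower bound valid for all sequential procedures shows that
the threshold $n^*$ is exact.
\end{abstract}

\section{Introduction}

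Consider a random variable $Z(\lambda)$ in $\R^n$ which can be simulated for
each $\lambda\in\R^d$, but whose density $f(\lambda,\cdot)$ is unknown. Given a
payoff $\phi$ and a point $\lambda^0$, we wish to compute the sensitivity, or
Greek,
\[
 \beta^0:=\nabla_\lambda\E[\phi(Z(\lambda))]_{|\lambda=\lambda^0}
 =\E[\phi(Z^0)\,s(\lambda^0,Z^0)],
 \qquad s:=\frac{\nabla_\lambda f}{f},\quad Z^0:=Z(\lambda^0).
\]
The last expression is the likelihood ratio formula used by Broadie and
Glasserman \cite{BG}. The score $s$ gives the least variance among the Greek
weights of Fourni\'e et al.\ \cite{FLLLT}, so it is natural to estimate it.

Elie, Fermanian and Touzi \cite{EFT} did so by drawing $\lambda$ at random.
Their \emph{double kernel} estimator smooths in $\lambda$ with a kernel of order
$p$ and in $z$ with a kernel of order $q$. Their \emph{single kernel}
estimators do not smooth in $z$ and, like finite differences, only use the
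simulated payoffs. Elie \cite{Elie} established the asymptotic normality of the
double kernel estimator, with $N$ simulations and bandwidth $h$, for a
continuous compactly supported payoff and under the condition
\begin{equation}\label{old}
 \frac{(\ln N)^4}{Nh^{d+n+n\vee2}}\longrightarrow0 .
\end{equation}
With $r:=p\wedge q$, his limit can be centered at $\beta^0$ when $n\le r$, and
the optimized mean square error (MSE) is of order $N^{-2r/(d+2r+2)}$. He also
announced, without proof, the order $N^{-r/(r+1)}$ for a shrinking
randomization. In these two papers, estimating the score requires stronger
hypotheses and yields no better rate.

We determine the range of validity of Elie's theorem, and show that estimating
the score does bring a gain.
\begin{enumerate}
\item For the same estimator, \eqref{old} can be replaced by
$Nh^{d+n}\to\infty$ and the payoff need only be square integrable. Without this
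condition the bias does not vanish. The limit can be centered at $\beta^0$ for
$n\le r+1$, and in general no further (Theorem \ref{thm1}).
\item A jackknife correction extends the central limit theorem to all
\[
 n<n^*:=2q(p+1)/p ,
\]
with an MSE of order $N^{-p/(p+1)}$ for every $d$ (Theorem \ref{thm2}). For
$p=q$, the range $n\le p$ of \cite{Elie} becomes $n\le 2p+1$.
\item These results hold for a payoff $Y$ which is random given $Z$, such as a
path dependent claim, and the limiting variance only involves $\E[Y|Z]$. For
$n<n^*$, the estimator is optimal up to a constant, jointly in $N$ and in the
size of $\E[Y|Z]$, while no method that ignores $Z$ is. For $n\ge n^*$, no
method at all achieves the same bound (Theorem \ref{thm3}).
\end{enumerate}

The exponent $p/(p+1)$ is not new in itself. It is reached by the single kernel
estimators of \cite{EFT} and is classical for noisy function evaluations, see
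Polyak and Tsybakov \cite{PT} and, for $p=2$, Lam, Li and Zhang \cite{LLZ}.
Several of our tools come from the estimation of functionals at rate
$\sqrt N$. The closest work is that of Cattaneo, Crump and Jansson \cite{CCJ}
on weighted average derivatives. They isolate the bias due to the nonlinearity
of a kernel score estimate, deduce necessary bandwidth conditions, and correct
it by a generalized jackknife. Extrapolation in the sample size is classical
\cite{SGO,Kol}, and the Efron--Stein inequality is applied to kernel plug-in
functionals in \cite{MSGH}. The variance reduction in item 3 is the analogue of
the efficiency gain from surrogates found by Athey et al.\ \cite{ACIK}. Our
lower bound uses bumps with random signs, as in Robins et al.\ \cite{RTLV}. As
$p\to\infty$, $n^*$ tends to $2q$, the threshold for $\sqrt N$ estimation of a
bilinear functional with one rough factor, see \cite{RTLV,NR,MBKW}.

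Section \ref{sec2} defines the estimators, Section \ref{sec3} states and
discusses the results, and Section \ref{sec4} contains the proofs.

\section{Construction of the estimators}\label{sec2}

\subsection{The simulation model}

A simulation at $\lambda$ returns a state $Z$ with density $f(\lambda,\cdot)$
and a real payoff $Y$, whose conditional law given $Z$ does not depend on
$\lambda$. We set
\[
 \phi(z):=\E[Y|Z=z],\qquad \chi(z):=\E[Y^2|Z=z]^{1/2},
\]
so that $\beta^0$ is the gradient of the expected payoff. The function $\phi$
need not be known. The framework of \cite{Elie} is the case $Y=\phi(Z)$.

\subsection{Randomizing the parameter}

Let $\ell$ be a probability density on $\R^d$ and
$\varphi(\lambda,z):=\ell(\lambda^0-\lambda)f(\lambda,z)$. We use a bandwidth
$h$ for the parameter, a bandwidth $b$ for the state, and a radius
$\eps\in[2h,\infty]$, all depending on $N$. The triples
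$(\Lambda_i,Z_i,Y_i)_{i\le N}$ are independent, $\Lambda_i$ has density
\[
 \gamma^{-1}\ell(\lambda^0-\lambda)\1_{|\lambda-\lambda^0|_\infty\le\eps},
 \qquad \gamma:=\int_{|l|_\infty\le\eps}\ell(l)\,dl ,
\]
and $(Z_i,Y_i)$ is simulated at $\Lambda_i$. We write $X_i:=(\Lambda_i,Z_i)$,
$U_i:=(\lambda^0-\Lambda_i)/h$ and
\[
 M:=\frac{Nh^d}{\gamma},\qquad m:=\frac{(N-1)h^db^n}{\gamma}.
\]
Up to constants, $M$ is the expected number of draws within distance $h$ of
$\lambda^0$, and $m$ is the expected number of draws in one smoothing window.

\subsection{The double kernel estimator and its jackknife}

Given kernels $K$ on $\R^d$ and $H$ on $\R^n$, and a level $\delta>0$, let
\[
 \hat\varphi^{-i}(\lambda,z):=\frac1m\sum_{j\ne i}
 K\Big(\frac{\lambda-\Lambda_j}{h}\Big)H\Big(\frac{z-Z_j}{b}\Big),\qquad
 \rho(t):=\begin{cases}1/t&\text{if }|t|\ge\delta/3,\\
 3/\delta&\text{otherwise.}\end{cases}
\]
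A subscript $\lambda$ denotes the gradient in $\lambda$. The estimators of the
score and of the Greek are
\begin{equation}\label{est}
 \hat s^{-i}:=\hat\varphi^{-i}_\lambda\,\rho(\hat\varphi^{-i})
 +\frac{\nabla\ell}{\ell}(\lambda^0-\cdot),\qquad
 \tilde\beta_N:=\frac1{\ell(0)M}\sum_{i=1}^NY_i\,K(U_i)\,\hat s^{-i}(X_i).
\end{equation}
When $Y=\phi(Z)$, $b=h$ and $\eps=\infty$, this is exactly the estimator of
\cite{Elie}, and $M=Nh^d$, $m\sim Nh^{d+n}$.

Now fix an integer $L\ge1$. Discarding fewer than $L!$ draws, we suppose that
$L!$ divides $N$. For $k\le L$, split the sample into $k$ blocks of size $N/k$,
compute \eqref{est} on each block with unchanged $h$, $b$, $\eps$, and call
$\tilde\beta_N^{(k)}$ the average of the $k$ results. The jackknifed estimator
is
\begin{equation}\label{jack}
 \check\beta_N:=\sum_{k=1}^La_k\,\tilde\beta^{(k)}_N,\qquad
 a_k:=(-1)^{k-1}\binom Lk\Big(1-\frac kN\Big)^{L-1}.
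\end{equation}
Both estimators are weighted sums of the $Y_i$, with weights that do not depend
on the payoff.

\section{Asymptotic properties}\label{sec3}

\subsection{Notations and assumptions}

Throughout, $h\to0$ and $b\to0$ as $N\to\infty$. We fix a compact set
$D\subset\R^n$ and a compact neighborhood $\Uc$ of $\{\lambda^0\}\times D$. A
function is called \emph{regular} if it is bounded on $\Uc$ and continuous at
each point of $\{\lambda^0\}\times D$.

\medskip\noindent{\bf Assumption KH} \emph{$K$ is Lipschitz and $H$ is bounded
and measurable. They vanish outside $[-1,1]^d$ and $[-1,1]^n$, integrate to
one, and have orders $p$ and $q$ respectively.}

\medskip\noindent{\bf Assumption S} \emph{$\chi$ vanishes outside $D$ and
belongs to $L^2(D)$. The density $\ell$ is $C^1$ near $0$, the functions $f$
and $f_\lambda$ are regular, and $\varphi>\delta$ on $\Uc$.}

\medskip\noindent{\bf Assumption R} \emph{$\ell$ is $C^{p+1}$ near $0$. The
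derivatives $\nabla_\lambda^if$ for $i\le p+1$, and $\nabla_z^jf$,
$\nabla_z^jf_\lambda$ for $j\le q$, exist and are regular.}

\medskip
Under Assumption S, the condition $\chi\in L^2(D)$ only says that
$\E[Y^2]<\infty$ at $\lambda^0$. Assumption R is the smoothness used in
\cite{Elie}, and we need it only for the bias. We write $A^\otimes:=AA'$,
$\Gamma:=K*\nabla K$,
\[
 \xi^p_K[\psi]:=\frac{(-1)^p}{p!}\int K(u)(u\cdot\nabla_\lambda)^p\psi\,du,
 \qquad
 \xi^q_H[\psi]:=\frac{(-1)^q}{q!}\int H(v)(v\cdot\nabla_z)^q\psi\,dv ,
\]
and we introduce three functions of $z$, all evaluated at $\lambda=\lambda^0$:
\[
 c_1:=\xi_K^p[\varphi s+\varphi_\lambda]
      -\frac{\varphi_\lambda}{\varphi}\xi_K^p[\varphi],\qquad
 c_2:=\xi_H^q[\varphi_\lambda]-\frac{\varphi_\lambda}{\varphi}\xi_H^q[\varphi],
 \qquad
 c_3:=\frac{\|K\|_{L^2}^2\|H\|_{L^2}^2}{2}\,\frac{\varphi_\lambda}{\varphi}.
\]
Finally,
\[
 C_k:=\frac1{\ell(0)}\int\phi(z)c_k(z)\,dz,\qquad
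 \tilde\Sigma:=\frac{\E[\phi^2(Z^0)]}{\ell(0)}\int\Gamma(u)^\otimes du .
\]
The constants $C_1$, $C_2$ and $\tilde\Sigma$ are those of \cite{Elie}. The
constant $C_3$ is different.

\subsection{Moments and limit law of the double kernel estimator}

\begin{Proposition}\label{prop1}
Let Assumptions KH and S hold and $m\to\infty$. Then
$\E[\tilde\beta_N]\to\beta^0$, and both $Mh^2\,\mathrm{Var}[\tilde\beta_N]$ and
$Mh^2\,\mathrm{Var}[\check\beta_N]$ converge to $\tilde\Sigma$. If Assumption R
also holds, then
\begin{align*}
 \E[\tilde\beta_N]-\beta^0&=C_1h^p+C_2b^q+C_3m^{-1}+o(h^p+b^q+m^{-1}),\\
 \E[\check\beta_N]-\beta^0&=C_1h^p+C_2b^q+o(h^p+b^q)+O(m^{-L/2}).
\end{align*}
\end{Proposition}

\begin{Remark}
The expansion in \cite{Elie} has a third term of order $1/(Nh^{d+n+1})$. Its
coefficient contains the factor $\int K\nabla K$, which is zero. The actual
third term is smaller by a factor $h$.
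\end{Remark}

\begin{Theorem}\label{thm1}
Let Assumptions KH and S hold.

\noindent{\rm(i)} If $m\to\infty$, then
\[
 \sqrt{Mh^2}\,\big(\tilde\beta_N-\E[\tilde\beta_N]\big)\law\Nc(0,\tilde\Sigma).
\]
{\rm(ii)} Let $m\to\infty$ and Assumption R hold. Then
$\sqrt{Mh^2}(\tilde\beta_N-\beta^0)\law\Nc(0,\tilde\Sigma)$ provided that
\begin{equation}\label{center}
 \sqrt{Mh^2}\,(h^p+b^q+m^{-1})\longrightarrow0 .
\end{equation}
If no convex combination of $c_1,c_2,c_3$ vanishes a.e.\ on $D$, then
\eqref{center} is also necessary for this convergence to hold for all bounded
payoffs $Y=\phi(Z)$ supported in $D$.

\noindent{\rm(iii)} Suppose that $D$ contains an open ball on which
$\varphi_\lambda(\lambda^0,\cdot)$ has no zero and $f(\lambda^0,\cdot)$ is not
constant. If $\liminf m<\infty$, then $\E[\tilde\beta_N]\not\to\beta^0$ for
some smooth payoff $Y=\phi(Z)$ supported in $D$.
\end{Theorem}

\begin{Remark}
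Take $b=h$ and $\eps=\infty$, as in \cite{Elie}. Part (i) requires only
$Nh^{d+n}\to\infty$. By (iii), it covers every bandwidth sequence for which the
estimator is consistent in mean square for all payoffs. Condition
\eqref{center} reads
\[
 Nh^{d+2+2(p\wedge q)}\to0\qquad\text{and}\qquad Nh^{d+2n-2}\to\infty ,
\]
and can be met, together with $Nh^{d+n}\to\infty$, exactly when
$n\le(p\wedge q)+1$. The nondegeneracy conditions already hold for
$Z(\lambda)\sim\Nc(\lambda,1)$, $\lambda^0=0$, $\ell$ uniform, $p=q=2$ and $D$
an interval. There $c_1,c_2,c_3$ are nonzero multiples of $(z^3-5z)f$, $zf$
and $z$.
\end{Remark}

\subsection{The jackknifed estimator and the choice of the bandwidths}

\begin{Theorem}\label{thm2}
Let Assumptions KH, S and R hold.

\noindent{\rm(i)} If $m\to\infty$ and $\sqrt{Mh^2}(h^p+b^q+m^{-L/2})\to0$, then
$\sqrt{Mh^2}(\check\beta_N-\beta^0)\law\Nc(0,\tilde\Sigma)$.

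\noindent{\rm(ii)} Let $n<n^*=2q(p+1)/p$ and choose
\begin{equation}\label{tuning}
 h=N^{-1/(2p+2)},\qquad b=h^{p/q},\qquad \eps=2h,\qquad L\ge\frac{n^*}{n^*-n}.
\end{equation}
Then, with convergence of the first two moments,
\[
 N^{p/(2p+2)}\,(\check\beta_N-\beta^0)\law
 \Nc\big(C_1+C_2,\;4^d\ell(0)\tilde\Sigma\big).
\]
If $h$ is divided by $\ln N$ in \eqref{tuning}, the conditions of {\rm(i)}
are satisfied.
\end{Theorem}

The MSE is therefore of order $r_N:=N^{-p/(p+1)}$. By Proposition \ref{prop1},
the uncorrected estimator with the same $h,b,\eps$ reaches this order when
$n\le q(p+2)/p$. For $p=q$, this proves the rate announced in \cite{Elie}, with
radius $2h$ in place of $h$.

\subsection{Path dependent payoffs}

Let $(\mathcal X_t)$ be a Markov price process in $\R^n$ whose transitions after
a date $t_1$ do not depend on $\lambda$. This holds for the Delta, where
$\lambda$ is the initial price. Any functional $Y$ of the path from $t_1$
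onwards then fits the model of Section \ref{sec2} with $Z=\mathcal X_{t_1}$.
For a claim with $k$ monitoring dates, the relevant dimension is thus $n$,
whereas the formulation $Y=\phi(Z)$ requires dimension $kn$.

The variance is also reduced. The single kernel estimator of \cite{EFT} with
kernel $K*K$ has the limiting covariance $\tilde\Sigma$ with $\E[Y^2]$ in place
of $\E[\phi^2(Z^0)]$. The estimated score removes the whole contribution of
$\E[\mathrm{Var}(Y|Z)]$, although $\phi$ is unknown and has no smoothness. The
next paragraph shows that such a gain cannot be recovered by tuning the single
kernel estimator differently.

\subsection{The critical dimension}

Take $D=[0,1]^n$ and $\Uc=\{|\lambda-\lambda^0|_\infty\le1\}\times[-1,2]^n$.
Let $\mathcal F$ be the set of families $f$ such that, on $\Uc$,
$f\ge3^{-n}/2$ and the partial derivatives listed in Assumption R are
continuous and bounded by $1$. For $0<\eta\le1$, let $\Mc(\eta)$ be the set of
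models with
\[
 f\in\mathcal F,\qquad |Y|\le\1_D(Z),\qquad |\phi|\le\eta .
\]
A \emph{procedure} runs $N$ simulations, each with fresh randomness, and returns
an estimate $\hat\beta$. It may choose each parameter as a function of the
previous outputs and of an independent random seed. Set
\[
 \Rc_N(\eta):=\inf_{\text{procedures}}\;\sup_{\Mc(\eta)}\;
 \E|\hat\beta-\beta^0|^2 .
\]
Let $\Rc^0_N(\eta)$ be the same infimum over the procedures which see the $Y_i$
but not the $Z_i$. These include the single kernel estimators and all finite
difference schemes with independent draws.

\begin{Theorem}\label{thm3}
There are $\alpha>0$ and $N_0$ such that the following holds for $N\ge N_0$ and
$N^{-\alpha}\le\eta\le1$, with constants independent of $N$ and $\eta$.

\noindent{\rm(i)} In every dimension, $\Rc^0_N(\eta)\asymp\eta^{2/(p+1)}\,r_N$.

\noindent{\rm(ii)} If $n<n^*$, then $\Rc_N(\eta)\asymp\eta^2\,r_N$. This order is
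attained, for all these $\eta$ at once, by $\check\beta_N$ with the choice
\eqref{tuning}, $\ell$ uniform on $[-1,1]^d$ and $\delta=2^{-d-2}3^{-n}$.

\noindent{\rm(iii)} If $n>n^*$, then $\Rc_N(\eta)\asymp\eta^{2/(p+1)}\,r_N$. If
$n=n^*$, then $\Rc_N(\eta)\ge c\,\eta^{2-2p/(3p+3)}\,r_N$ with $c>0$.
\end{Theorem}

For $n<n^*$, the worst case MSE of $\check\beta_N$ is thus smaller than that of
any procedure ignoring the state by a factor of order $\eta^{2p/(p+1)}$. For
$\eta=N^{-\alpha}$, this is a strictly faster rate in $N$.

The dimension $n^*$ is also critical in the original case $Y=\phi(Z)$. Consider
estimators $\sum_i\phi(Z_i)\pi_i$ in which neither the design nor the weights
$\pi_i$ depend on the payoff. The quantity $\E\sum_i|\pi_i|^2\1_D(Z_i)$ is
$O(1/N)$ for the true score, or for a score estimate bounded in $L^2$, and it is
of order $r_N$ for the single kernel weights.

\begin{Corollary}\label{cor}
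There exist such estimators satisfying
\[
 \sup_{f\in\mathcal F,\ |\phi|\le\1_D}\E\Big|\sum_i\phi(Z_i)\pi_i-\beta^0\Big|^2=O(r_N)
 \quad\text{and}\quad
 \sup_{f\in\mathcal F}\;\E\sum_i|\pi_i|^2\1_D(Z_i)=o(r_N)
\]
if and only if $n<n^*$.
\end{Corollary}

\subsection{Further remarks}

Since discontinuous payoffs are allowed, a payoff without compact support can be
split into $Y\1_D(Z)$ and $Y\1_{D^c}(Z)$. Our results apply to the first part,
and the second can be left to a single kernel estimator. The variance reduction
then concerns the first part only.

The lower bounds are about independent simulations. They do not cover common
random numbers, or methods which use the internal structure of the simulator.
At $n=n^*$, we show that the order $\eta^2r_N$ is out of reach, but we do not
identify the exact power of $\eta$.

\section{Proofs}\label{sec4}

Assumptions KH and S are in force and $N$ is large. We write $\|\cdot\|_r$ for
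the norm of $L^r(\P)$ and $\V(T):=\E|T-\E T|^2$. The constants $C$ may depend on
the dimensions, the kernels, $L$, $\ell$, $\delta$, $D$, the order of the moment
considered, and the bounds on $f$ and its derivatives over $\Uc$. They do not
depend on the payoff.

\subsection{Preliminaries}

Let $Q:=[-1,1]^{d+n}$. For $w=(u,v)$, set $\hh w:=(hu,bv)$,
$\kappa(w):=K(u)H(v)$ and $\dot\kappa(w):=\nabla K(u)H(v)$. With
$\kappa_j(x):=\kappa(\hh^{-1}(x-X_j))$, and $\dot\kappa_j$ defined likewise,
\[
 \hat\varphi^{-i}=\frac1m\sum_{j\ne i}\kappa_j,\qquad
 h\,\hat\varphi^{-i}_\lambda=\frac1m\sum_{j\ne i}\dot\kappa_j .
\]
The $i$-th term of $\tilde\beta_N$ vanishes unless $X_i$ belongs to
$B:=\{|\lambda-\lambda^0|_\infty\le h\}\times D$. The set $B+\hh Q$ is contained
in $\Uc$, and $X_i$ has density $\varphi/\gamma$ on it because $\eps\ge2h$. Since
$\gamma\ge h^d/C$, we have
\begin{equation}\label{sizes}
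 M\le CN,\qquad m\le Mb^n\le CNb^n .
\end{equation}
Put $\bar\psi(x):=\int\kappa(w)\psi(x-\hh w)\,dw$. If $\psi$ is regular, then by
compactness $\psi(x-\hh w)-\psi(\lambda^0,z)\to0$, uniformly in
$x=(\lambda,z)\in B$ and $w\in Q$. In particular $\sup_B|\bar\psi-\psi|\to0$, and
we may assume that $\bar\varphi\ge2\delta/3$ on $B$. A change of variables, and
an integration by parts for the second identity, give for $x\in B$
\begin{equation}\label{means}
 \E\kappa_j(x)=\frac{m\,\bar\varphi(x)}{N-1},\qquad
 \E\dot\kappa_j(x)=\frac{mh\,\bar\varphi_\lambda(x)}{N-1},\qquad
 \P[x-X_j\in\hh Q]\le\frac{Cm}{N}.
\end{equation}

\begin{Lemma}\label{lem1}
Let $x\in B$, $m\ge1$, and let $I$ be a set of $N-1$ or $N-2$ indices. For every
integer $r\ge1$,
\begin{equation}\label{moments}
 \Big\|\frac1m\sum_{j\in I}\kappa_j(x)-\bar\varphi(x)\Big\|_r\le Cm^{-1/2},
 \qquad
 \Big\|\frac1m\sum_{j\in I}\dot\kappa_j(x)\Big\|_r\le C(h+m^{-1/2}),
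\end{equation}
and, for every real $t$,
\begin{equation}\label{taylor}
 \Big|\rho(\bar\varphi(x)+t)-\sum_{k=0}^{r-1}\frac{(-t)^k}{\bar\varphi(x)^{k+1}}\Big|
 \le C|t|^r .
\end{equation}
\end{Lemma}

\begin{proof}
The summands are independent, bounded, and nonzero with probability at most
$Cm/N$. For $r\ge2$, Rosenthal's inequality bounds the $r$-th absolute central
moment of each sum by $C(m^{r/2}+m)$. The means are given by \eqref{means}, and
$1/N\le C/m$ by \eqref{sizes}. This proves \eqref{moments}. For
$|t|\le\delta/3$, \eqref{taylor} is the remainder bound for a geometric series.
For $|t|>\delta/3$, it holds because $|\rho|\le3/\delta$.
\end{proof}

\subsection{An exact formula for the mean}

For $x\in B$, let $g_N(x):=\E[\hat\varphi^{-i}_\lambda(x)\rho(\hat\varphi^{-i}(x))]$.
For a function $\psi$ on $B$, let
\[
 \langle\psi\rangle:=\frac1{\ell(0)}\iint K(u)\phi(z)\psi(\lambda^0-hu,z)\,du\,dz,
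 \qquad\text{so that}\quad
 |\langle\psi\rangle|\le C\|\phi\|_{L^2}\sup_B|\psi| .
\]
We have $s=\varphi_\lambda/\varphi+(\nabla\ell/\ell)(\lambda^0-\cdot)$, so
conditioning the $i$-th term of \eqref{est} on $(X_i,Y_i)$ yields
\begin{equation}\label{mean}
 \E[\tilde\beta_N]=\langle\varphi s\rangle+\langle\varphi g_N-\varphi_\lambda\rangle .
\end{equation}
Since $\varphi s=\ell(\lambda^0-\cdot)f_\lambda$, the first term tends to
$\int\phi f_\lambda(\lambda^0,\cdot)=\beta^0$. The next lemma removes the factor
$1/h$ carried by $\hat\varphi^{-i}_\lambda$. It needs no condition on $m$.

\begin{Lemma}\label{lem2}
Let $G(t):=\int_0^t\rho$, $S_x:=m^{-1}\sum_{j=3}^N\kappa_j(x)$ and
\begin{equation}\label{defA}
 A_x(y):=m\,\E[G(S_x+y/m)-G(S_x)]=y\int_0^1\E[\rho(S_x+\tau y/m)]\,d\tau .
\end{equation}
Then, for $x\in B$,
\[
 g_N(x)=\int_QA_x(\kappa(w))\,\varphi_\lambda(x-\hh w)\,dw .
\]
\end{Lemma}

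\begin{proof}
Take $i=1$. By exchangeability, and after integration with respect to $X_2$,
\[
 g_N(x)=\frac{N-1}{mh}\,\E\Big[\dot\kappa_2(x)\rho\Big(S_x+\frac{\kappa_2(x)}m\Big)\Big]
 =\frac1h\,\E\int\dot\kappa(w)\rho\Big(S_x+\frac{\kappa(w)}m\Big)\varphi(x-\hh w)\,dw .
\]
Fix $S_x$ and $v$. The function $u\mapsto m[G(S_x+\kappa(u,v)/m)-G(S_x)]$ is
Lipschitz and vanishes outside $[-1,1]^d$. Its gradient equals
$\dot\kappa\,\rho(S_x+\kappa/m)$ a.e. Indeed, $G$ is $C^1$ except at
$-\delta/3$, and the gradient of a Lipschitz function vanishes a.e.\ on each of
its level sets. An integration by parts in $u$ gives the result.
\end{proof}

\subsection{A linear decomposition}

We now compare the estimators with a sum of independent terms. Define
\begin{align*}
 \zeta(\lambda,z)&:=\int K\Big(\frac{\lambda^0-\lambda}h-u\Big)\dot\kappa(u,v)\,
 \phi(z+bv)\,\frac{\varphi}{\bar\varphi}(\lambda+hu,z+bv)\,du\,dv,\\
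 \zeta_0(\lambda,z)&:=\phi(z)\,\Gamma\Big(\frac{\lambda^0-\lambda}h\Big).
\end{align*}
The integrand in $\zeta$ vanishes unless $(\lambda+hu,z+bv)\in B$.

\begin{Lemma}\label{lem3}
Let $m\to\infty$, and let $\hat\beta$ be either $\tilde\beta_N$ or
$\check\beta_N$. Then
\begin{equation}\label{lin}
 \V\Big(\ell(0)Mh\,\hat\beta-\sum_{j=1}^N\zeta(X_j)\Big)
 \le CM\|\chi\|_{L^2}^2\Big(h^2+\frac1m\Big).
\end{equation}
Moreover, $N\E|\zeta(X_1)|^2\le CM\|\phi\|_{L^2}^2$ and
$N\E|(\zeta-\zeta_0)(X_1)|^2=o(M)$.
\end{Lemma}

\begin{proof}
Write $O_i:=(X_i,Y_i)$, $\sigma:=h+m^{-1/2}$, $\tilde Y_i:=Y_iK(U_i)$ and, for
$X_i\in B$,
\[
 F_i:=\hat\varphi^{-i}(X_i),\qquad \dot F_i:=h\,\hat\varphi^{-i}_\lambda(X_i),
 \qquad \rho_i:=\rho(F_i)-1/\bar\varphi(X_i).
\]
Terms with $X_i\notin B$ are zero in what follows. We have
$N\E\tilde Y_1^2\le CM\|\chi\|_{L^2}^2$, so it suffices to bound the left side of
\eqref{lin} by $C\sigma^2N\E\tilde Y_1^2$. We split
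$\ell(0)Mh\,\tilde\beta_N=T_0+T_1+T_2$, where
\[
 T_0:=h\sum_i\tilde Y_i\frac{\nabla\ell}\ell(hU_i),\qquad
 T_1:=\sum_i\frac{\tilde Y_i\dot F_i}{\bar\varphi(X_i)},\qquad
 T_2:=\sum_i\tilde Y_i\dot F_i\rho_i .
\]
By independence, $\V(T_0)\le Ch^2N\E\tilde Y_1^2$.

\smallskip\noindent1. \emph{The term $T_1$.} It equals
$m^{-1}\sum_{i\ne j}t_{ij}$ with
$t_{ij}:=\tilde Y_i\dot\kappa_j(X_i)/\bar\varphi(X_i)$. By a change of variables
and \eqref{means},
\[
 \frac{N-1}m\E[t_{ij}|O_j]=\zeta(X_j),\qquad
 \frac{N-1}m\E[t_{ij}|O_i]=h\tilde Y_i\frac{\bar\varphi_\lambda}{\bar\varphi}(X_i),
 \qquad \E|t_{12}|^2\le\frac{Cm}N\E\tilde Y_1^2 .
\]
In Hoeffding's decomposition of $T_1$, the degenerate part has second moment at
most $2N^2m^{-2}\E|t_{12}|^2$. Hence
$\V(T_1-\sum_j\zeta(X_j))\le C(h^2+1/m)N\E\tilde Y_1^2$.

\smallskip\noindent2. \emph{The term $T_2$.} A prime denotes the same quantity
computed after deleting $O_1$ from all sums, with $m$ unchanged. The
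Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a
function $T$ of independent variables by $\sum_i\E|T-T^{(i)}|^2$, for any
$T^{(i)}$ which do not involve the $i$-th variable. By symmetry,
$\V(T_2)\le N\E|T_2-T_2'|^2$. Now
\[
 T_2-T_2'=\tilde Y_1\dot F_1\rho_1+\sum_{i\ge2}\tilde Y_iI_i\Delta_i ,
\]
where $I_i:=\1_{\{X_i\in B,\;X_i-X_1\in\hh Q\}}$ and
$\Delta_i:=(\dot F_i-\dot F_i')\rho_i+\dot F_i'(\rho_i-\rho_i')$. As $\rho_1$ is
bounded, \eqref{moments} gives
$\E|\tilde Y_1\dot F_1\rho_1|^2\le C\sigma^2\E\tilde Y_1^2$.

Let $e_i:=F_i'-\bar\varphi(X_i)$. We have
$|F_i-F_i'|+|\dot F_i-\dot F_i'|\le C/m$, and \eqref{taylor} with $r=1$ gives
$|\rho_i|\le C(|e_i|+1/m)$. If $|e_i|\le\delta/6$, then $F_i$ and $F_i'$ are at
least $\delta/3$ for large $m$, and $|\rho_i-\rho_i'|\le C/m$. Otherwise,
$|\rho_i-\rho_i'|\le6/\delta\le Ce_i^2$. Therefore
\[
 |\Delta_i|\le\frac Cm\Big(|e_i|+\frac1m\Big)+C|\dot F_i'|\Big(\frac1m+e_i^2\Big).
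\]
By \eqref{moments} and H\"older's inequality,
$\E[|\Delta_i|^4\,|\,O_1,O_i]\le C(\sigma/m)^4$ on $\{X_i\in B\}$.

Set $I_+:=\sum_{j\ge2}I_j$. Given $(O_1,O_i)$, the variable $I_+-I_i$ is binomial
with mean at most $Cm$, so $\E[I_+^2|O_1,O_i]\le Cm^2$. We apply the
Cauchy--Schwarz inequality first to the sum, then conditionally on $(O_1,O_i)$,
and we conclude with \eqref{means}:
\[
 \E\Big|\sum_{i\ge2}\tilde Y_iI_i\Delta_i\Big|^2
 \le\sum_{i\ge2}\E\big[\tilde Y_i^2I_i\,I_+|\Delta_i|^2\big]
 \le\frac{C\sigma^2}m\sum_{i\ge2}\E[\tilde Y_i^2I_i]
 \le C\sigma^2\,\E\tilde Y_1^2 .
\]
This proves \eqref{lin} for $\tilde\beta_N$.

\smallskip\noindent3. \emph{The jackknife.} Let $t_k:=(N/k-1)^{-1}$. Then
\[
 \prod_{j\le L,\,j\ne k}\frac{t_j}{t_j-t_k}
 =\prod_{j\le L,\,j\ne k}\frac{j(N-k)}{N(j-k)}=a_k .
\]
By Lagrange interpolation,
\begin{equation}\label{lagrange}
 \sum_{k=1}^La_kP(t_k)=P(0)\qquad\text{for every polynomial $P$ of degree less than $L$.}
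\end{equation}
In particular the $a_k$, which are bounded, sum to one. The function $\zeta$
depends on $h$ and $b$, but not on the sample size. On a block of size $N/k$, $M$
becomes $M/k$ and $m$ changes by a bounded factor. Summing the decompositions of
the $k$ blocks gives \eqref{lin} for $\tilde\beta_N^{(k)}$, and hence for
$\check\beta_N$.

\smallskip\noindent4. \emph{The linear term.} The functions $\zeta$ and $\zeta_0$
vanish outside $B+\hh Q$, and any such function $\psi$ satisfies
$N\E|\psi(X_1)|^2\le CM\sup_\lambda\|\psi(\lambda,\cdot)\|_{L^2}^2$. Minkowski's
inequality gives $\|\zeta(\lambda,\cdot)\|_{L^2}\le C\|\phi\|_{L^2}$ and
\[
 \|(\zeta-\zeta_0)(\lambda,\cdot)\|_{L^2}
 \le C\|\phi\|_{L^2}\sup_B\Big|\frac\varphi{\bar\varphi}-1\Big|
 +C\sup_{|v|_\infty\le1}\|\phi(\cdot+bv)-\phi\|_{L^2}.
\]
The right side tends to zero, by continuity of translations in $L^2$.
\end{proof}

\subsection{Bias and variance}

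\begin{proof}[Proof of Proposition \ref{prop1}]
1. \emph{Variance.} By Lemma \ref{lem3}, both estimators satisfy
\begin{equation}\label{repr}
 \sqrt{Mh^2}\,(\hat\beta-\E\hat\beta)
 -\frac1{\ell(0)\sqrt M}\sum_{j=1}^N\big(\zeta_0(X_j)-\E\zeta_0(X_j)\big)
 \longrightarrow0\quad\text{in }L^2(\P).
\end{equation}
By dominated convergence,
\[
 \frac NM\E[\zeta_0(X_1)^\otimes]
 =\iint\phi^2(z)\Gamma(u)^\otimes\varphi(\lambda^0-hu,z)\,du\,dz
 \longrightarrow\ell(0)^2\tilde\Sigma .
\]
Since $\int\Gamma=0$, we have $|\E\zeta_0(X_1)|\le ChM/N$ with a constant
depending on $\phi$. Thus $(N/M)|\E\zeta_0(X_1)|^2\to0$ by \eqref{sizes}, and the
covariances converge as stated.

\smallskip\noindent2. \emph{Smoothing bias.} Set
\[
 \beta_{h,b}:=\langle\varphi s\rangle
 +\Big\langle\varphi\frac{\bar\varphi_\lambda}{\bar\varphi}-\varphi_\lambda\Big\rangle
 =\langle\varphi s\rangle
 +\Big\langle\frac\varphi{\bar\varphi}(\bar\varphi_\lambda-\varphi_\lambda)
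 -\frac{\varphi_\lambda}{\bar\varphi}(\bar\varphi-\varphi)\Big\rangle .
\]
Assumption S gives $\beta_{h,b}\to\beta^0$. Under Assumption R, let $\psi$ be
$\varphi$ or $\varphi_\lambda$. Expanding
$\psi(\lambda-hu,z-bv)-\psi(\lambda-hu,z)$ in $z$, and
$\psi(\lambda-hu,z)-\psi(\lambda,z)$ in $\lambda$, we get uniformly on $B$
\[
 \bar\psi-\psi=h^p\xi_K^p[\psi]+b^q\xi_H^q[\psi]+o(h^p+b^q),
 \qquad |\bar\psi-\psi|\le C(h^p+b^q).
\]
Expanding also $\varphi s$ in $\lambda$, we obtain
\begin{equation}\label{smooth}
 \beta_{h,b}-\beta^0=C_1h^p+C_2b^q+o(h^p+b^q),\qquad
 |\beta_{h,b}-\beta^0|\le C\|\phi\|_{L^2}(h^p+b^q).
\end{equation}

\noindent3. \emph{Bias of $\tilde\beta_N$.} Let
$W:=S_x+\tau y/m-\bar\varphi(x)$. The following estimates are uniform in
$x\in B$, $\tau\in[0,1]$ and $|y|\le\sup|\kappa|$. Lemma \ref{lem1} gives
$\|W\|_r\le Cm^{-1/2}$. Since $1/N=o(1/m)$ by \eqref{sizes},
\[
 \E W=\frac{\tau y}m+o\Big(\frac1m\Big),\qquad
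 \E W^2=\frac{N-2}{m^2}\V(\kappa_3(x))+O\Big(\frac1{m^2}\Big)
 =\frac{\|\kappa\|_{L^2}^2\,\varphi(x)}m+o\Big(\frac1m\Big).
\]
Inserting \eqref{taylor} with $r=3$ in \eqref{defA} leads to
\[
 A_x(y)=\frac y{\bar\varphi(x)}
 +\frac{y\|\kappa\|_{L^2}^2-y^2/2}{m\,\varphi(x)^2}+o\Big(\frac1m\Big).
\]
By Lemma \ref{lem2} and $\int\kappa=1$, we have uniformly on $B$
\[
 g_N=\frac{\bar\varphi_\lambda}{\bar\varphi}
 +\frac{\|\kappa\|_{L^2}^2}{2m}\,\frac{\varphi_\lambda}{\varphi^2}+o\Big(\frac1m\Big).
\]
Then \eqref{mean} gives $\E[\tilde\beta_N]=\beta_{h,b}+C_3/m+o(1/m)$.

\smallskip\noindent4. \emph{Bias of $\check\beta_N$.} Fix $h,b,\eps,x,\tau,y$,
and consider a sample of size $N'$. With $t:=1/(N'-1)$ and $\nu:=h^db^n/\gamma$,
the corresponding variable $W$ is
\[
 W=t\,\Big[\sum_{j=3}^{N'}\Big(\frac{\kappa_j(x)}\nu-\bar\varphi(x)\Big)
 +\Big(\frac{\tau y}\nu-\bar\varphi(x)\Big)\Big].
\]
The bracket is a constant plus a sum of $1/t-1$ centered i.i.d.\ variables.
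Neither the constant nor their law depends on $N'$. Its $r$-th moment is
therefore a polynomial in $1/t$ of degree at most $r/2$. It follows that, for
$r\ge1$, $\E W^r$ is a polynomial in $t$ of degree at most $r$ without constant
term.

Denote by $W_k$ and $A_x^{(k)}$ the objects associated with $N'=N/k$. By
\eqref{lagrange}, $\sum_ka_k\E W_k^r=0$ for $1\le r<L$. Using \eqref{taylor} with
$r=L$ in \eqref{defA}, we get
$|\sum_ka_kA_x^{(k)}(y)-y/\bar\varphi(x)|\le Cm^{-L/2}$. Lemma \ref{lem2} and
\eqref{mean} then yield
\begin{equation}\label{jackbias}
 |\E[\check\beta_N]-\beta_{h,b}|\le C\|\phi\|_{L^2}\,m^{-L/2}.
\end{equation}
Steps 2 to 4 prove the statements on the means.
\end{proof}

\subsection{Central limit theorems and necessity of the conditions}

\begin{proof}[Proof of Theorem \ref{thm1}]
(i) We have $M\to\infty$ by \eqref{sizes}. For every $t>0$,
\[
 \frac NM\E\big[|\zeta_0(X_1)|^2\1_{|\zeta_0(X_1)|>t\sqrt M}\big]
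 \le C\int\phi^2\,\1_{C|\phi|>t\sqrt M}\longrightarrow0 ,
\]
and $\E\zeta_0(X_1)$ is bounded. Lindeberg's theorem applies to the sum in
\eqref{repr}. This proves (i), for $\tilde\beta_N$ and also for $\check\beta_N$.

\smallskip\noindent(ii) Sufficiency follows from (i) and Proposition \ref{prop1}.
If \eqref{center} fails, choose a subsequence along which its left side is
bounded away from zero and $(h^p,b^q,m^{-1})/(h^p+b^q+m^{-1})$ converges to some
$(\theta_1,\theta_2,\theta_3)$. There is a bounded $\phi$ supported in $D$ with
$\int\phi\sum_k\theta_kc_k\ne0$. For this payoff, Proposition \ref{prop1} shows
that $\sqrt{Mh^2}(\E[\tilde\beta_N]-\beta^0)\not\to0$. In view of (i), the
convergence in (ii) fails.

\smallskip\noindent(iii) Take a subsequence along which $m\to m_\infty<\infty$.
Fix $u\in[-1,1]^d$ and $z\in D$, and put $x:=(\lambda^0-hu,z)$ and
$t:=\varphi(\lambda^0,z)$. We claim that
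\begin{equation}\label{limg}
 g_N(x)\longrightarrow\Psi(t)\,\varphi_\lambda(\lambda^0,z)
\end{equation}
for an entire function $\Psi$ which does not depend on $(u,z)$. The bound
$|A_x(y)|\le3|y|/\delta$ justifies the passages to the limit below.

Suppose that $m_\infty=0$. Since $|\rho(\cdot)|\le C/(1+|\cdot|)$, we have
$|A_x(y)|\le Cm\ln(1+|y|/m)\to0$. By Lemma \ref{lem2}, \eqref{limg} holds with
$\Psi=0$.

Suppose that $m_\infty>0$, and let $\theta:=2^{d+n}m_\infty$. The number of
indices $j\ge3$ with $x-X_j\in\hh Q$ is binomial, and converges in total
variation to a Poisson variable of mean $\theta t$. Given this number, the
corresponding points $\hh^{-1}(x-X_j)$ are i.i.d., and their density converges
uniformly to the uniform density on $Q$. Let $S^k$ be $1/m_\infty$ times the sum
of the values of $\kappa$ at $k$ independent uniform points of $Q$. Then
\[
 A_x(y)\longrightarrow e^{-\theta t}\sum_{k\ge0}\frac{(\theta t)^k}{k!}\,\alpha_k(y),
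 \qquad \alpha_k(y):=m_\infty\E[G(S^k+y/m_\infty)-G(S^k)] .
\]
By Lemma \ref{lem2}, \eqref{limg} holds with
$\Psi(t):=e^{-\theta t}\sum_k\frac{(\theta t)^k}{k!}\int_Q\alpha_k(\kappa(w))\,dw$.
This function is entire because $|\alpha_k(y)|\le3|y|/\delta$.

From \eqref{mean} and \eqref{limg}, we deduce
\[
 \E[\tilde\beta_N]-\beta^0\longrightarrow\frac1{\ell(0)}\int\phi(z)
 \big[(\varphi\Psi(\varphi)-1)\varphi_\lambda\big](\lambda^0,z)\,dz .
\]
The entire function $t\Psi(t)-1$ equals $-1$ at the origin, so its zeros are
isolated. On the given ball, $\varphi(\lambda^0,\cdot)$ takes all the values of a
nontrivial interval. The bracket, which is continuous, is thus nonzero at some
point of the ball. A smooth bump $\phi$ concentrated near this point makes the
limit nonzero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Part (i) follows from the central limit theorem just proved for $\check\beta_N$
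and from Proposition \ref{prop1}. Under \eqref{tuning}, we have
$\gamma\sim(4h)^d\ell(0)$, and therefore
\[
 Mh^2\sim\frac{1}{4^d\ell(0)\,r_N},\qquad h^p=b^q=r_N^{1/2},\qquad
 m\asymp N^{1-n/n^*},\qquad m^{-L/2}=O(N^{-1/2})=o(r_N^{1/2}).
\]
The same two results then give the limit in (ii) and the convergence of the
moments. If $h$ is divided by $\ln N$, then $m\to\infty$,
$\sqrt{Mh^2}(h^p+b^q)=O((\ln N)^{-p-1})$, and $\sqrt{Mh^2}\,m^{-L/2}$ is at most
$Ch$ times a power of $\ln N$. The conditions of (i) hold.
\end{proof}

\subsection{Optimality of the critical dimension}

\begin{proof}[Proof of Theorem \ref{thm3}]
We choose $0<\alpha\le1/(2p+2)$ such that $2\alpha\le1-n/n^*$ if $n<n^*$, and
$2\alpha\le1-n^*/n$ if $n>n^*$. Note that $\alpha\le1/4$.

\smallskip\noindent1. \emph{Upper bounds.} Let $n<n^*$. The estimate
$|\bar\varphi-\varphi|\le C(h^p+b^q)$ is uniform over $\mathcal F$. Hence Lemma
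\ref{lem3}, the inequality in \eqref{smooth} and \eqref{jackbias} apply with the
same constants to all the models of $\Mc(\eta)$, for $N\ge N_0$. They give
\[
 \E|\check\beta_N-\beta^0|^2\le C\eta^2(h^{2p}+b^{2q}+m^{-L})
 +\frac C{Mh^2}\Big(\eta^2+h^2+\frac1m\Big)\le C\eta^2r_N ,
\]
because $h^2+1/m\le CN^{-2\alpha}\le C\eta^2$.

In any dimension, consider the single kernel estimator
$2^d(Nh)^{-1}\sum_iY_i\nabla K(U_i)$ of \cite{EFT}, with $U_i$ uniform on
$[-1,1]^d$. Its mean is $\iint K(u)\phi(z)f_\lambda(\lambda^0-hu,z)\,du\,dz$, so
its MSE is at most $C\eta^2h^{2p}+C/(Nh^2)$. The choice $h^{2p+2}=1/(N\eta^2)$
yields $\Rc_N(\eta)\le\Rc_N^0(\eta)\le C\eta^{2/(p+1)}r_N$.

\smallskip\noindent2. \emph{A family of models.} Let $\Theta\in[1,\eta^{-2}]$ and
a constant $c_0\in(0,1]$ be given. In the rest of this proof,
\[
 h:=(\Theta/N)^{1/(2p+2)},\qquad b:=1/\lfloor h^{-p/q}\rfloor,\qquad
 a:=c_0h^{p+1}.
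\]
Then $h\le1$, $h^{p/q}\le b\le2h^{p/q}$ and $Na^2=c_0^2\Theta$. Also $a\le\eta$,
because $\eta\ge N^{-1/4}$. Fix a nonzero smooth function $\psi$, compactly
supported in $(0,1)^n$, with $\int\psi=0$ and $|\psi|\le1/2$. Divide $D$ into
cubes $J=z_J+[0,b]^n$ and let $\psi_J:=\psi((\cdot-z_J)/b)$. For signs $\theta$
and $\omega=(\omega_J)$, put $\psi_\omega:=\sum_J\omega_J\psi_J$ and
\[
 f(\lambda,z):=3^{-n}\big(1+\theta a\,g(\lambda)\psi_\omega(z)\big)\1_{[-1,2]^n}(z),
 \qquad g(\lambda):=\sin\frac{\lambda_1-\lambda_1^0}h .
\]
Let $Y=0$ if $Z\notin D$. If $Z\in D$, let $Y=\pm1$ with probabilities
$(1\pm\eta\psi_\omega(Z))/2$. Since $ah^{-p-1}=c_0$ and $ah^{-1}b^{-q}\le c_0$,
these models belong to $\Mc(\eta)$ when $c_0$ is small. Here
$\phi=\eta\psi_\omega$, and the first coordinate of $\beta^0$ equals
$\theta\beta_*$ for every $\omega$, where
\[
 \beta_*:=3^{-n}c_0\|\psi\|_{L^2}^2\,\eta h^p .
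\]

Fix a procedure. Let $P_\theta$ be the law of its seed and observations when the
$\omega_J$ are independent uniform signs, and let $\mathcal K$ be the
Kullback--Leibler divergence $\mathrm{KL}(P_+\|P_-)$. If $\mathcal K\le1/2$, the
total variation distance between $P_+$ and $P_-$ is at most $1/2$ by Pinsker's
inequality. Since $(t-\beta_*)^2+(t+\beta_*)^2\ge2\beta_*^2$ for all $t$, the
maximal MSE of the procedure is then at least
\begin{equation}\label{lecam}
 \beta_*^2/2=c\,\eta^2\,\Theta^{p/(p+1)}\,r_N .
\end{equation}
It remains to bound $\mathcal K$. The constants below do not depend on $c_0$.

\smallskip\noindent3. \emph{Lower bounds in (i) and (ii).} For fixed $\omega$ and
$\lambda$, the divergence between the laws of one simulation under $\theta=\pm1$
is at most $Ca^2$. By the chain rule and convexity,
$\mathcal K\le CNa^2=Cc_0^2\Theta$. With $\Theta=1$ and $c_0$ small,
\eqref{lecam} gives the lower bound in (ii).

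If only the payoff is observed, then for $y=\pm1$ and every $\omega$,
\[
 \P[Y=y]=\tfrac12\,3^{-n}\big(1+\theta y\,\eta a\,g(\lambda)\|\psi\|_{L^2}^2\big).
\]
Thus $\mathcal K\le CN\eta^2a^2=Cc_0^2\eta^2\Theta$, and $\Theta=\eta^{-2}$ gives
the lower bound in (i).

\smallskip\noindent4. \emph{Lower bounds in (iii).} Consider the history before a
given simulation, and let $k_J$ be the number of previous states in $J$. The
likelihood of the history factorizes over the cubes. Under $P_\theta$, the
conditional mean of $\omega_J$ is therefore
\[
 \mu_J^\theta=\tanh\sum_{i:\,Z_i\in J}\Big[
 \operatorname{artanh}\big(\theta ag(\Lambda_i)\psi_J(Z_i)\big)
 +\operatorname{artanh}\big(\eta Y_i\psi_J(Z_i)\big)\Big].
\]
Since $\tanh$ is $1$-Lipschitz, $|\operatorname{artanh}t|\le2|t|$ for
$|t|\le1/2$, and $a\le\eta$, we have
\[
 |\mu_J^\theta|\le2k_J\eta,\qquad |\mu_J^+-\mu_J^-|\le2k_Ja .
\]
Let $\lambda$ be the next parameter. Given the history, the density of the next
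output at $(z,y)\in J\times\{\pm1\}$ is
\[
 \frac{3^{-n}}2\Big[1+\theta y\,\eta a\,g(\lambda)\psi_J(z)^2
 +\mu_J^\theta\,\psi_J(z)\big(\theta ag(\lambda)+y\eta\big)\Big].
\]
It is at least $3^{-n}/8$, being a mixture of densities with this property. Its
values for $\theta=1$ and $\theta=-1$ differ by at most $C\eta a(1+k_J)$, and the
two conditional laws agree on $\{Z\notin D\}$. Bounding the divergence by the
chi-square distance, we find that this simulation contributes at most
\[
 C\eta^2a^2\sum_Jb^n\,\E(1+k_J)^2
\]
to $\mathcal K$. Because $\int\psi=0$, each state falls in $J$ with probability
$3^{-n}b^n$, whatever $\theta$, $\omega$ and $\lambda$. So $k_J$ is binomial with
mean at most $Nb^n\le2^nN(\Theta/N)^{n/n^*}$. The chain rule now gives
\[
 \mathcal K\le Cc_0^2\,\eta^2\Theta\,\big(1+N(\Theta/N)^{n/n^*}\big)^2 .
\]
If $n>n^*$, take $\Theta=\eta^{-2}\le N^{2\alpha}$. Then
$N(\Theta/N)^{n/n^*}\le1$ by the choice of $\alpha$. If $n=n^*$, take
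$\Theta=\eta^{-2/3}$. In both cases $\mathcal K\le Cc_0^2\le1/2$ for small $c_0$,
and \eqref{lecam} gives (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $n<n^*$, take the weights of $\check\beta_N$ in Theorem \ref{thm3}(ii). The
first property is the case $\eta=1$ of that theorem. By \eqref{moments}, each of
the score estimates involved satisfies
$\E|\hat s^{-i}(x)|^2\le C(1+1/(mh^2))$ on $B$. Since $N\P[X_1\in B]\le CM$,
\[
 \E\sum_i|\pi_i|^2\1_D(Z_i)\le\frac C{Mh^2}\Big(h^2+\frac1m\Big)=o(r_N).
\]

Conversely, suppose that some weights have both properties, and apply them to a
model of $\Mc(\eta)$. Given the design, the states and the weights, the $Y_i$ are
independent with means $\phi(Z_i)$. By linearity in $\phi$,
\[
 \E\Big|\sum_iY_i\pi_i-\beta^0\Big|^2
 =\E\Big|\sum_i\phi(Z_i)\pi_i-\beta^0\Big|^2
 +\E\sum_i|\pi_i|^2\,\mathrm{Var}(Y_i|Z_i)
 \le C\eta^2r_N+o(r_N).
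\]
Hence $\limsup_N\Rc_N(\eta)/r_N\le C\eta^2$ for every fixed $\eta$, with $C$
independent of $\eta$. If $n\ge n^*$, this contradicts Theorem \ref{thm3}(iii)
for small $\eta$.
\end{proof}

\end{document}
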